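# Scale-free Design with Network-independent Local Transients for Discrete-time Multi-agent Systems Subject to Unknown Communication Delays: An Exact Solvability Condition for Bounded In-degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a synchronizing protocol can keep the weighted disagreement between neighbors bounded independently of the network. The agents are identical, linear, stabilizable and detectable, with eigenvalues in the closed unit disc. The communication delays are constant, unknown and arbitrarily large. Initial data are measured by local disagreements, generalized velocities and protocol states. On rooted directed graphs with a given bound on the number of in-neighbors, we prove that such a protocol exists if and only if every unit-circle Jordan block of the agent has size at most two. Our protocol is piecewise linear and exchanges no messages. It achieves delayed regulated synchronization whenever the total delay from the exosystem to each agent is independent of the path. If the largest block has size $m\ge2$, the optimal worst-case growth along a path of $N$ agents is $N^{m-2}$. For single-input agents containing a double integrator, no continuous finite-dimensional time-invariant or periodic protocol solves the problem without a degree bound, and no linear one solves it even on paths.

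## I. Introduction

A protocol for a multi-agent system (MAS) is called scale-free if it is designed without knowledge of the graph or the number of agents. Under unknown communication delays, two objectives have been studied.

1. *Regulation to a constant trajectory.* Scale-free protocols exist for general rooted graphs [2]. In contrast, agreement of linear time-invariant networks on oscillating trajectories is fragile under transmission delays [3].
2. *Delayed synchronization.* Each agent follows a time-shifted copy of a common trajectory [4], [5]. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] gave scale-free protocols for dynamic trajectories on directed trees. Their protocols exchange messages over a second channel, whose delays are unrelated to those of the measurements.

The results in [1] and [2] give convergence on each fixed network. They do not prevent the transient from growing with the network, so a protocol may converge for every size and still be unusable at large sizes. We ask for which agents the transient can be made scale-free as well.

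On a path this is a question of string stability [6]. Seiler, Pant and Hedrick [7] showed that identical linear predecessor-following controllers for double integrators amplify disturbances along the string. Farnam and Sarlette [8] showed that, with disturbances on all vehicles, errors grow even under nonlinear controllers with local communication. On the positive side, funnel control keeps the gaps of a platoon inside a prescribed corridor [9]. The closest result to ours is the serial consensus of Hansson and Tegling [10]. For double integrators it bounds local position errors and velocities by their initial values, independently of the graph. It requires neighbors to relay information. In the setting of [1], relayed information can arrive arbitrarily late.

Our contributions are the following, for agents satisfying Assumption 1 below.

- We design a message-free protocol from the agent model and a bound $\Delta$ on the number of in-neighbors. It drives all local disagreements to zero on every rooted graph within this bound, cycles included, for all constant delays. If the unit-circle Jordan blocks have size at most two, its transient bound is independent of the size, topology, weights and delays (Theorem 1).
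- If there is a larger block, no causal protocol has such a bound. Our protocol then attains the optimal growth exponent on paths (Theorem 2).
- For single-input agents containing a double integrator, both the degree bound and nonlinearity are necessary within the protocol class (3) (Theorem 3).

The design lets agents signal through their own motion, an idea that goes back to Witsenhausen [11]. The signatures use marks with distinct differences, in the spirit of codes for unsynchronized users [12]. The performance measure and the use of two distinct consensus gains are adapted from [10]. The lower bounds use finite propagation speed, as in [8].

### Notations and definitions

We write $|\cdot|$ for a vector norm, $\|f\|=\sup_{k\ge0}|f(k)|$, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are entrywise. The symbol $q$ denotes the unit delay, so a matrix polynomial $F(q)=\sum_lF_lq^l$ acts by $(Fs)(k)=\sum_lF_ls(k-l)$. In Section II, $a\lesssim b$ and $a=O(b)$ mean $|a|\le Kb$, where $K$ depends only on the agent model and $\Delta$.

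## II. Homogeneous MAS with non-introspective agents

Consider $N$ agents and an exosystem, indexed by $0$:
$$
x_i(k+1)=Ax_i(k)+Bu_i(k)+w_i(k),\qquad x_0(k+1)=Ax_0(k)+w_0(k),\qquad k\ge0. \tag{1}
$$
Here $x_i\in\mathbb R^n$, the output is $Cx_i$, and the $w_i$ are disturbances.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and the spectral radius of $A$ is at most one.

The network has weights $d_{ij}\ge0$ with $\sum_{j=0}^Nd_{ij}=1$. A node $j\ne i$ is an in-neighbor of agent $i$ if $d_{ij}>0$. Given integer delays $\kappa_{ij}\ge0$, with $\kappa_{ii}=0$, define
$$
(\mathcal Lf)_i(k)=\sum_{j\ne i}d_{ij}\big(f_i(k)-f_j(k-\kappa_{ij})\big).
$$
Sums over $j\neq i$ include $j=0$. The *local disagreement* and the measurement of agent $i$ are
$$
e_i=(\mathcal Lx)_i,\qquad \zeta_i=Ce_i+\eta_i, \tag{2}
$$
where $\eta_i$ is noise. As in [1], the agents may also send messages $\xi_i$, with $\xi_0=0$. Agent $i$ then receives
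$$
\hat\zeta_i(k)=\sum_{j\ne i}d_{ij}\big(\xi_i(k)-\xi_j(k-\hat\kappa_{ij})\big),
$$
where the $\hat\kappa_{ij}$ form a second family of unknown delays.

**Definition 1.** $\mathbb G_\infty$ is the set of finite weighted graphs in which every agent is reachable from node $0$. The subset in which each agent has at most $\Delta$ in-neighbors is $\mathbb G_\Delta$. A *path* is a graph with $d_{i,i-1}=1$ for all $i$.

Put $c_i=1-d_{ii}\in(0,1]$ and $D=[d_{ij}]_{i,j=1}^N$. Reachability gives $D^k\to0$. Hence $\Gamma=(I-D)^{-1}=\sum_kD^k$ satisfies $\Gamma\ge I$ entrywise.

**Remark 1.** Suppose $\kappa_{ij}=\tau_i-\tau_j$ on every edge, with $\tau_0=0$. This holds for all delays on the trees of [1]. The vectors $x_i(k+\tau_i)-x_0(k)$ are then obtained by applying $\Gamma$ to the vectors $e_i(k+\tau_i)$. So $e_i\to0$ for all $i$ is equivalent to *delayed regulated state synchronization*, that is, $x_i(k)-x_0(k-\tau_i)\to0$ for all $i$. For other delays our objective remains $e_i\to0$.

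Let $X$ be the real spectral subspace of $A$ for the unit-circle eigenvalues, with spectral projection $\Pi$. We assume $X\ne\{0\}$, since otherwise $u_i=0$ suffices. On $X$ write $A=S(I+E)$, where $S$ is semisimple, $E$ is nilpotent and $SE=ES$. Set
$$
m=\max\{2,\ \text{size of the largest Jordan block of }A|_X\}.
$$
Aligning the Jordan chains at their eigenvectors gives $X=X_1\oplus\dots\oplus X_m$. Here $SX_r=X_r$, $X_m=\ker E$, and $E$ maps $X_r$ injectively into $X_{r+1}$ for $r<m$. We use an inner product for which this sum is orthogonal and $S$ is an isometry.

Let $P_r$ be $\Pi$ followed by the projection onto $X_r$, and let $Q=\Pi-P_1$. We call $P_1x$ the *generalized velocity*. It is the usual velocity of a double integrator, and it is zero for neutrally stable agents. Note that $P_1A=SP_1$.

We consider identical protocols with a counter $\theta_i$ and a finite-dimensional state $\chi_i$:
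$$
\begin{aligned}
\theta_i(k+1)&=\theta_i(k)+1 \bmod L, & \chi_i(k+1)&=f_c(\theta_i,\chi_i,\zeta_i,\hat\zeta_i),\\
u_i(k)&=g_c(\theta_i,\chi_i,\zeta_i,\hat\zeta_i), & \xi_i(k)&=h_c(\theta_i,\chi_i).
\end{aligned}\tag{3}
$$
The maps are continuous, and the initial counter values are arbitrary. The protocol is *linear* if the maps are linear for each value of $\theta_i$. The protocols for homogeneous MAS in [1] are linear with $L=1$.

**Definition 2.** The initial data include the histories of $x_j$ and $\xi_j$ over the largest respective delay. Their *size* $R$ is the supremum of the following quantities over all nodes:

- $|e_i(0)|$, $|\chi_i(0)|$, and $|\xi_i(k)|$ for $k<0$;
- $|P_1x_j(k)|$ for $k\le0$, and $|x_j(k+1)-Ax_j(k)|$ for $k<0$;
- $\|P_1x_0\|$ and $\|w_0\|$.

The last item adds nothing when $w_0=0$. It allows the exosystem to maneuver with bounded generalized velocity.

**Problem 1.** The **uniform scale-free synchronization problem** on a class of graphs is to find a protocol (3) with the following properties when all $w_j$ and $\eta_i$ vanish.

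(a) For every graph in the class, all delays and all initial data, $e_i(k)\to0$ and $\chi_i(k)\to0$.

(b) For every $R_0$ there is a $K$ such that $R\le R_0$ implies $\|e_i\|\le K$, for every graph in the class, all delays and every agent.

### A. Architecture of the protocol

Each agent acts once every $L$ steps. The times at which its counter is zero are its *slots*. At each slot it chooses a *symbol* $s\in X$. The protocol has two modules.

1. The first module turns the symbol into a short input burst. The burst moves the state and also leaves a signature in the output. A receiver sees at most $\Delta+1$ superposed trains of bursts, including its own. Because they are sparse, it can decode the weighted symbols without knowing their timing. These symbols have undergone exactly the weights and delays of the measurement.
2. The second module is a linear feedback that chooses the next symbol. It gives the velocity, and one combination of velocity and position correction, a maximum principle each.

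### B. Protocol design

Let $\nu=\dim X$ and fix coordinates $s_1,\dots,s_\nu$ on $X$. Set
$$
J=2\Delta+2,\qquad t_h=(2n+1)(2^h-1),\qquad \ell=(2n+1)2^{\nu J},\qquad L=(J+1)\ell .
$$
The intended effect of a symbol $s$ is an immediate velocity change $P_1s$, together with a correction $Qs$ spread over one period. It is described by the maps $U_l:X\to X$ given by
$$
U_0=P_1,\qquad U_{l+1}=AU_l+\tfrac1LS^{l+1}Q,\qquad 0\le l<L. \tag{4}
$$
By stabilizability, $X$ lies in the reachable subspace. Since $A$ is invertible on $X$, there is a polynomial $F^0(q)$ of degree less than $n$ with
$$
\sum_{l<n}A^{n-1-l}BF^0_l=A^{n-L}U_L .
$$

Let $\pi(q)=\det(I-qA)$ and $M(q)=qC\operatorname{adj}(I-qA)B$. The nonzero vectors of $X$ are reachable and observable, so there is an input vector $u^\circ$ with $M(q)u^\circ\ne0$. Partition $\{1,\dots,\nu J\}$ into sets $I_1,\dots,I_\nu$ of size $J$, and define the burst by
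$$
F(q)s=F^0(q)s+\pi(q)u^\circ\sum_{\alpha=1}^{\nu}s_\alpha\sum_{h\in I_\alpha}q^{t_h},\qquad H(q)=M(q)F(q). \tag{5}
$$
Both $F$ and $H$ have degree less than $\ell$.

The state response to the input $\pi(q)u^\circ$ is $q\operatorname{adj}(I-qA)Bu^\circ$, which vanishes after time $n$. Therefore the response $W_l=\sum_{r<l}A^{l-1-r}BF_r$ to the burst satisfies $W_L=U_L$. We record the difference within the period by
$$
G(q)=\sum_{l=0}^{L-1}(U_l-\Pi W_l)q^l. \tag{6}
$$

**Lemma 1.** There is a globally Lipschitz, positively homogeneous, piecewise linear map $\Psi$ such that
$$
\Psi\big(((H\sigma)(k))_{|k|<L}\big)=\sigma(0)
$$
for every $\sigma:\mathbb Z\to X$ supported on at most $\Delta+1$ residue classes modulo $L$.

*Proof.* We first show that $H\sigma\ne0$ if $\sigma$ has between $1$ and $J$ nonzero entries. The polynomial $H$ is a sum of blocks $h=0,\dots,\nu J$, where block $h$ is supported in $t_h+[0,2n]$. Block $0$ is $MF^0$. For $h\in I_\alpha$, block $h$ sends $s$ to $q^{t_h}p(q)s_\alpha$, where $p=\pi Mu^\circ\neq0$. Let $p_r$ be the first nonzero coefficient of $p$.

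Choose $\alpha$ with $\sigma_\alpha\ne0$, and let $k_0$ be the first time at which $\sigma_\alpha$ is nonzero. For $h\in I_\alpha$, the total contribution of block $h$ to $(H\sigma)(k_0+t_h+r)$ is $p_r\sigma_\alpha(k_0)\ne0$. A block $h'\ne h$ of the entry $\sigma(k)$ can contribute at that time only if
$$
t_h-t_{h'}\in k-k_0-r+[0,2n].
$$
This interval contains exactly one multiple of $2n+1$, and that multiple is zero when $k=k_0$. The nonzero differences $2^h-2^{h'}$ are distinct. So each of the at most $J-1$ other entries interferes with at most one $h\in I_\alpha$. Some $h$ is free of interference, and $H\sigma\ne0$.

Next let $\sigma$ be supported on at most $J$ residue classes, with $(H\sigma)(k)=0$ for $|k|<L$. Split $[-L,-1]$ into $J+1$ intervals of length $\ell$. One of them, say $[a-\ell,a-1]$, misses these classes, and so does its translate by $L$. Let $\sigma'$ be the restriction of $\sigma$ to $[a,a+L-1]$. This interval contains $0$ and lies in $(-L,L)$. The sequence $H\sigma'$ is supported in it and equals $H\sigma$ there. Hence $H\sigma'=0$. Since $\sigma'$ has at most $J$ nonzero entries, $\sigma(0)=0$.

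There are finitely many choices of residue classes, and only finitely many entries of $\sigma$ affect the window $|k|<L$. So there is a $\Lambda$ such that
$$
|\sigma_\alpha(0)|\le\Lambda|H\sigma|_* \tag{7}
$$
for all $\alpha$ and all $\sigma$ supported on at most $J$ classes. Here $|\cdot|_*$ is the largest absolute entry in the window.

Following McShane [13], define
$$
\Psi_\alpha(y)=\inf_\sigma\big\{\sigma_\alpha(0)+\Lambda|y-H\sigma|_*\big\},
$$
where $\sigma$ ranges over sequences supported on at most $\Delta+1$ classes. By (7) the infimum is finite. It is $\Lambda$-Lipschitz and positively homogeneous. It is piecewise linear because it is the minimum of the values of finitely many linear programs. Applying (7) to differences gives $\Psi_\alpha(H\sigma)=\sigma_\alpha(0)$. ∎

By detectability, the unobservable subspace lies in $\ker\Pi$. Hence there are matrices $Y_l,Y_l'$ such that every solution of $x(k+1)=Ax(k)+Bu(k)$ satisfies
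$$
\Pi x(k)=\sum_{l=1}^n\big(Y_lCx(k-l)+Y'_lu(k-l)\big). \tag{8}
$$

---

**Protocol 1.** At each slot $t$, agent $i$ performs the following steps.

**Step 1: decoding.** For $t-3L<k\le t-L$, compute
$$
\hat\sigma_i(k)=\Psi\big(((\pi\zeta_i)(k+l))_{|l|<L}\big).
$$

**Step 2: estimating the disagreement.** For $t-2L\le k\le t-L$, compute
$$
\hat\varepsilon_i(k)=\sum_{l=1}^n\big(Y_l\zeta_i(k-l)+Y_l'(F\hat\sigma_i)(k-l)\big)+(G\hat\sigma_i)(k).
$$

**Step 3: choosing the symbol.** Set
$$
s_i(t)=-\frac1{8L}\sum_{k=t-2L}^{t-L-1}S^{t-k}P_1\hat\varepsilon_i(k)-\frac14S^LQ\hat\varepsilon_i(t-L). \tag{9}
$$

**Step 4: applying the burst.** Apply $u_i(t+l)=F_ls_i(t)$ for $0\le l<L$.

---

These steps use only $\zeta_i(t-5L),\dots,\zeta_i(t-1)$. The state $\chi_i$ consists of the last $5L$ measurements and the last symbol, all initialized arbitrarily. Thus the protocol has the form (3), with Lipschitz maps and no messages.

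Define the disturbance levels
$$
\delta_i=\|\eta_i\|+\|w_i\|+\sum_{j\ne 0,i}d_{ij}\|w_j\|.
$$

**Theorem 1.** Let Assumption 1 hold and let $\Delta\ge1$. There is a constant $K$, depending only on $(A,B,C)$ and $\Delta$, such that Protocol 1 has the following properties for every graph in $\mathbb G_\Delta$, all delays and all initial data.

(a) If $R$ and $\delta$ are finite, then for all $i$ and all $k\ge0$,
$$
|e_i(k)|+|P_1x_i(k)|+|u_i(k)|+|\chi_i(k)|\le K\big[\Gamma^{m-2}(R\mathbf 1+\Gamma\delta)\big]_i. \tag{10}
$$

(b) If all $w_j$ and $\eta_i$ vanish, then $e_i$, $u_i$ and $\chi_i$ tend to zero.

In particular, for $m=2$ the bound without disturbances is $KR$, and Protocol 1 solves Problem 1 on $\mathbb G_\Delta$.

The proof uses a maximum principle. For $X$-valued sequences $f_0,\dots,f_N$ and a slot $t$ of agent $i$, define
$$
(\tilde{\mathcal L}f)_i(k)=\sum_{j\ne i}d_{ij}\big(f_i(k)-S^{-\kappa_{ij}}f_j(k-\kappa_{ij})\big),\qquad
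(\mathcal Mf)_i(t)=\frac1L\sum_{k=t-2L}^{t-L-1}(\tilde{\mathcal L}f)_i(k).
$$
Call $j\ne i$ a *boundary neighbor* of $i$ at time $t$ if $j=0$ or $t-\kappa_{ij}<7L$. These are the neighbors whose signals need not yet follow the code. Let $\beta_i(t)$ be the sum of their weights $d_{ij}$.

**Lemma 2.** Let $\gamma\in\{1/8,1/4\}$ and $\rho\in[0,\infty)^N$. Put $b=R\mathbf 1+\Gamma\rho$ and $b_0=R$. Suppose that

1. $|f_j(k)|\le K_0b_j$ whenever $k<8L$ or $j=0$;
2. $|f_i(k)-f_i(t)|\le K_0\rho_i$ for slots $t\ge5L$ and $t\le k<t+L$;
3. $|f_i(t)-f_i(t-L)+\gamma(\mathcal Mf)_i(t)|\le K_0\big(\rho_i+R\beta_i(t)\big)$ for slots $t\ge7L$.

Then $|f_i(k)|\le10K_0b_i$ for all $i$ and $k$.

Moreover, if $f$ is any bounded family for which $f_0$ and the left sides in 2 and 3 tend to zero, then every $f_i$ tends to zero.

*Proof.* The definition of $b$ gives
$$
c_ib_i=\sum_{j\ne i}d_{ij}b_j+\rho_i,\qquad b_i\ge R+\rho_i. \tag{11}
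$$
Fix a horizon $T$ and put $\psi_j=\max\{0,\ \max_{k\le T}|f_j(k)|-10K_0b_j\}$. Then $\psi_0=0$.

Fix $i$ and let $g=\gamma c_i\in(0,1/4]$. At slots $t\ge7L$ define $h(t)$ by
$$
f_i(t)-f_i(t-L)+gf_i(t-2L)=gh(t). \tag{12}
$$
Let $\bar f_j$ be the average of $f_j(k-\kappa_{ij})$ over $t-2L\le k<t-L$. Conditions 2 and 3 give
$$
c_i|h(t)|\le\sum_{j\ne i}d_{ij}|\bar f_j|+9K_0\rho_i+8K_0R\beta_i(t).
$$
For a boundary neighbor, condition 1 gives $|\bar f_j|+8K_0R\le9K_0b_j$. For any other neighbor and $t\le T$, we have $|\bar f_j|\le10K_0b_j+\psi_j$. Using (11) and $c_i\le1$, we obtain
$$
|h(t)|\le \bar h:=10K_0b_i-K_0\rho_i+\frac1{c_i}\sum_{j\ne i}d_{ij}\psi_j\qquad(t\le T).
$$

Choose $\alpha\ge1/2\ge\alpha'>0$ with $\alpha+\alpha'=1$ and $\alpha\alpha'=g$. With $y(t)=(f_i(t)-\alpha'f_i(t-L))/\alpha$, equation (12) becomes two convex combinations:
$$
y(t)=\alpha y(t-L)+\alpha'h(t),\qquad f_i(t)=\alpha y(t)+\alpha'f_i(t-L). \tag{13}
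$$
At the last slot before $7L$, both $|y|$ and $|f_i|$ are at most $3K_0b_i\le\bar h$. Hence $|f_i(t)|\le\bar h$ at all later slots up to $T$. Conditions 1 and 2 now yield $c_i\psi_i\le\sum_{j\ne i}d_{ij}\psi_j$, that is, $\psi\le D\psi$. Since $D^k\to0$, we conclude that $\psi=0$.

For the last statement, let $\psi_j=\limsup_k|f_j(k)|$. Then $c_i\limsup_t|h(t)|\le\sum_{j\ne i}d_{ij}\psi_j$, while (13) gives $\psi_i\le\limsup_t|h(t)|$. Again $\psi\le D\psi$, so $\psi=0$. ∎

*Proof of Theorem 1.*

**Virtual states.** Set $s_j(k)=0$ unless $k\ge0$ is a slot of agent $j$, and set $s_0=0$. For all nodes and times, including the histories, define
$$
\omega_j(k)=x_j(k+1)-Ax_j(k)-B(Fs_j)(k).
$$
If $j=0$ or $k<0$, then $|\omega_j(k)|\le R$. For $j\ge1$, we have $\omega_j(k)=w_j(k)$ when $k\ge L$. When $0\le k<L$, we have $\omega_j(k)=w_j(k)+O(R)$ because of the initially stored symbol.

Define
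$$
z_j(k)=S^{-k}\big(\Pi x_j+Gs_j\big)(k),\qquad v_j=P_1z_j,\qquad a_j(k)=\sum_{l=0}^{L-1}S^{l-k}Qs_j(k-l),
$$
and put $a_j^r=P_ra_j$ and $\varepsilon=\tilde{\mathcal L}z$. On the period starting at a slot $t$, the sequence $a_j$ is constant and equals $S^{-t}Qs_j(t)$. From (4), (6) and $W_L=U_L$,
$$
z_j(k+1)=(I+E)z_j(k)+\tfrac1La_j(k)+S^{-k-1}\big(P_1s_j(k+1)+\Pi\omega_j(k)\big). \tag{14}
$$
Consequently $P_1\varepsilon=\tilde{\mathcal L}v$ and, for $r\ge2$,
$$
P_r\varepsilon_i(k+1)-P_r\varepsilon_i(k)=EP_{r-1}\varepsilon_i(k)+\tfrac1L(\tilde{\mathcal L}a^r)_i(k)+S^{-k-1}P_r(\mathcal L\omega)_i(k). \tag{15}
$$

**Estimation errors.** The sequence $\sigma_i=(\mathcal Ls)_i$ is supported on at most $\Delta+1$ residue classes modulo $L$, whatever the delays and counters. We have
$$
e_i(k+1)=Ae_i(k)+B(F\sigma_i)(k)+(\mathcal L\omega)_i(k),\qquad S^k\varepsilon_i(k)=\Pi e_i(k)+(G\sigma_i)(k). \tag{16}
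$$
Thus, from time $n$ on,
$$
\pi\zeta_i=H\sigma_i+qC\operatorname{adj}(I-qA)(\mathcal L\omega)_i+\pi\eta_i .
$$
Let $t\ge7L$ be a slot of agent $i$, and put $\mu_i(t)=\delta_i+R\beta_i(t)$. On $[t-6L,t)$, both $(\mathcal L\omega)_i$ and $\eta_i$ are $O(\mu_i(t))$. By Lemma 1, the decoding errors $\hat\sigma_i-\sigma_i$ made at the slots $t$ and $t-L$ are $O(\mu_i(t))$. By (8) and (16), so are the errors $\hat\varepsilon_i(k)-S^k\varepsilon_i(k)$. Note that these errors do not depend on the size of the symbols.

Substitution in (9) gives
$$
\begin{aligned}
S^{-t}P_1s_i(t)&=-\tfrac18(\mathcal Mv)_i(t)+O(\mu_i(t)),\\
a_i(t')&=-\tfrac14Q\varepsilon_i(t'-L)+O(\mu_i(t)),\qquad t'\in\{t-L,t\}.
\end{aligned}\tag{17}
$$

**Recursions.** Combining (17) with (14), and with (15) summed over one period, we obtain
$$
v_i(t)-v_i(t-L)=-\tfrac18(\mathcal Mv)_i(t)+O(\mu_i(t)), \tag{18}
$$
$$
a_i^r(t)-a_i^r(t-L)=-\tfrac14(\mathcal Ma^r)_i(t)-\tfrac14\sum_{k=t-2L}^{t-L-1}EP_{r-1}\varepsilon_i(k)+O(\mu_i(t)). \tag{19}
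$$
For $r=2$, the sum in (19) equals $LE(\mathcal Mv)_i(t)$. Put $\phi=a^2+2LEv$. Adding $2LE$ times (18) to (19) gives
$$
\phi_i(t)-\phi_i(t-L)=-\tfrac14(\mathcal M\phi)_i(t)+O(\mu_i(t)). \tag{20}
$$
This decoupling is the reason for the two different gains in (9).

**Bounds.** Define
$$
b^{(2)}=R\mathbf 1+\Gamma\delta,\qquad b^{(r)}=R\mathbf 1+\Gamma b^{(r-1)}\quad(r\ge3),\qquad b_0^{(r)}=R .
$$
These vectors increase with $r$, and $b^{(m)}\le(m-1)\Gamma^{m-2}b^{(2)}$. By (11), if $f_j\lesssim b_j^{(r)}$ for all nodes $j$, then $(\mathcal Lf)_i$ and $(\tilde{\mathcal L}f)_i$ are $O(b_i^{(r)})$.

First consider $0\le k\le8L$. The increment $e_i(k+1)-Ae_i(k)$ is obtained by applying $\mathcal L$ to the residuals $x_j(k+1)-Ax_j(k)$. Each residual either equals $Bu_j+w_j$ or is bounded by $R$. The protocol maps are Lipschitz and vanish at zero. Induction over this fixed number of steps shows that $e_i$, $\chi_i$, $s_i$, $u_i$ and $P_1x_i$ are $O(b_i^{(2)})$. The same then holds for $v_i$, $a_i$ and $\varepsilon_i$. If $k<0$ or $j=0$, then $a_j(k)=0$ and $|v_j(k)|\le R$.

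Thus $v$, $\phi$ and all $a^r$ satisfy condition 1 of Lemma 2. By (14) they also satisfy condition 2 with $\rho=\delta$. Applying the lemma to (18) and (20) shows that, at all times,
$$
v_i,\ \ a_i^2,\ \ P_1\varepsilon_i\ \lesssim\ b_i^{(2)} .
$$

We proceed by induction on $r\ge2$. Suppose $a_i^r$ and $P_{r-1}\varepsilon_i$ are $O(b_i^{(r)})$ for all $i$. By (17), $P_r\varepsilon_i\lesssim b_i^{(r)}$ at all slots from $6L$ on. By (15), the same bound holds between these slots. If $r<m$, we apply Lemma 2 to (19) for $a^{r+1}$, with $\rho=b^{(r)}$, and obtain $a_i^{r+1}\lesssim b_i^{(r+1)}$. This continues the induction, and finally $\varepsilon_i\lesssim b_i^{(m)}$.

By (17), $s_i$ is $O(b_i^{(m)})$, and hence so are $u_i$, $\sigma_i$ and $P_1x_i$. The second identity in (16) gives the same bound for $\Pi e_i$. The first gives it for $(I-\Pi)e_i$, because $A$ has spectral radius less than one on $\ker\Pi$. The bound on $\chi_i$ follows. This proves (a).

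**Convergence.** Without disturbances, $\omega_j(k)=0$ for $k\ge L$. Hence the error terms in (15) and (17)–(20) vanish for large times. Also, $v_0(k)$ equals a constant $v_0^*$ for $k\ge0$. The equations
$$
v_i^*=\sum_{j=0}^Nd_{ij}S^{-\kappa_{ij}}v_j^*,\qquad i=1,\dots,N,
$$
have a solution in $X_1$, since their Neumann series is dominated by $\sum_kD^k$. As constant sequences, these vectors satisfy $\tilde{\mathcal L}v^*=0$.

By (a), the last statement of Lemma 2 applies to $v-v^*$ and $\phi-2LEv^*$. Therefore $a^2\to0$ and $P_1\varepsilon\to0$. Repeating the induction above with limits in place of bounds gives $a^r\to0$ and $P_r\varepsilon\to0$ for every $r\ge2$. Then $s_i\to0$ by (17), and $e_i\to0$ by (16). Hence $u_i$ and $\chi_i$ tend to zero, which proves (b). ∎

**Remark 2.** The design assumes an exact common model and a common sampling period. The period $L$ and the constant $K$ are large, and we have not tried to optimize them.

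## III. Necessity of the conditions

### A. Larger Jordan blocks

On a path of $N$ agents, (10) gives
$$
\max_i\|e_i\|\le K\big(N^{m-2}R+N^{m-1}\max_i\delta_i\big).
$$
The next theorem shows that both exponents are optimal. It allows arbitrary causal protocols driven by $\zeta_i$ and $\hat\zeta_i$. They may be discontinuous or time-varying, and may depend on $i$ and $N$.

**Theorem 2.** Let Assumption 1 hold, and let the largest unit-circle Jordan block of $A$ have size $m\ge2$. Consider a path of $N>m$ agents with $\kappa_{i,i-1}=0$, $\hat\kappa_{i,i-1}=1$, $x_0=0$ and $\eta=0$. There is a $c>0$, depending only on $A$, such that for any causal protocols:

(a) with $w=0$, some initial states with $|x_i(0)|\le1$ give $\max_i\|e_i\|\ge cN^{m-2}$;

(b) with $x_i(0)=0$, some disturbances with $\|w_i\|\le1$ give $\max_i\|e_i\|\ge cN^{m-1}$.

*Proof.* Fix the initial protocol states, zero message histories and a unit vector $v\in X_1$. For (a), compare two experiments: in one all agents start at $0$, and in the other all start at $v$.

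For $i\ge2$, the initial disagreement is zero in both experiments. So $\zeta_i(k)$ is determined by the inputs of agents $i$ and $i-1$ before time $k$. The message received at time $k$ was sent at time $k-1$. By induction on $i$, the input and the message of agent $i$ coincide in the two experiments for $k\le i-2$.

The two values of $x_N(N-1)$ therefore differ by $A^{N-1}v$. The component of this vector in $X_m$ has norm $\binom{N-1}{m-1}|E^{m-1}v|$, and $E^{m-1}v\neq0$. Since $x_N=\sum_ie_i$, one of the experiments satisfies
$$
\max_i|e_i(N-1)|\ge\frac1{2N}\binom{N-1}{m-1}|E^{m-1}v| .
$$

For (b), compare $w=0$ with $w_i(k)=S^{k+1}v$ for all $i\ge1$. This common disturbance cancels in $e_i$ for $i\ge2$, so the same induction applies. The two values of $x_N(N-1)$ now differ by $S^{N-1}\sum_{l=0}^{N-2}(I+E)^lv$. Its component in $X_m$ has norm $\binom{N-1}{m}|E^{m-1}v|$, which gives (b). ∎

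With zero initial protocol states, both experiments in (a) have $R\le1$. Together with Theorem 1, this gives the solvability condition.

**Corollary 1.** Let Assumption 1 hold and let $1\le\Delta<\infty$. Problem 1 is solvable on $\mathbb G_\Delta$ if and only if every Jordan block of $A$ on the unit circle has size at most two.

### B. Unbounded in-degree and linear protocols

An agent with many in-neighbors sees an average in which the individual signatures may cancel. We show that this limits every protocol of the form (3).

**Theorem 3.** Let Assumption 1 hold. Suppose that the agents have a single input and that $A$ has a Jordan block of size at least two at the eigenvalue $1$. Then, even if $C=I$:

(a) no protocol (3) solves Problem 1 on $\mathbb G_\infty$;

(b) no linear protocol (3) solves Problem 1 on the class of paths.

*Proof.* Suppose a protocol satisfies Problem 1(a) on the path with one agent. We construct networks in which bounded initial data make the agents accelerate together for an arbitrarily long time.

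**A bounded orbit.** For a constant $\bar u\in\mathbb R$, connect the protocol to
$$
e(k+1)=Ae(k)+B(u(k)-\bar u),\qquad \zeta=Ce,\qquad\hat\zeta=\xi .
$$
This defines a continuous map $\mathcal F$ on the states $y=(\theta,\chi,e)$. Let $\mathcal B$ be the compact set on which $|\chi|+|e|\le1$.

For $\bar u=0$, every orbit starting in $\mathcal B$ lies in the interior of $\mathcal B$ at some positive time. By continuity and compactness, for all sufficiently small $\bar u$, every orbit starting in $\mathcal B$ returns to $\mathcal B$ within a fixed number of steps. Fix such a $\bar u\ne0$. These orbits are bounded, so $\mathcal F$ has a nonempty compact forward-invariant set $\Omega$.

**Averaging.** By the Krylov–Bogolyubov theorem, a continuous self-map of a nonempty compact metric space has an invariant probability measure. Fix one on $\Omega$, and let $\bar e$ and $u_{\rm av}$ be the means of $e$ and $u$. Invariance gives
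$$
(I-A)\bar e=B(u_{\rm av}-\bar u).
$$
Choose row vectors $l_1\ne0$ and $l_2$ with $l_1A=l_1$ and $l_2A=l_2+l_1$. Stabilizability gives $l_1B\ne0$. Since the input is scalar, $u_{\rm av}=\bar u$. Thus $A\bar e=\bar e$, and so $P_1\bar e=0$.

Fix $T\ge1$. The mean of $\big(e(\mathcal F^ky)\big)_{k=0}^T$ is $(\bar e,\dots,\bar e)$, and it lies in the convex hull of the compact set of values of this function. Hence there are finitely many points $y_\alpha\in\Omega$ and weights $p_\alpha>0$, summing to one, such that
$$
\sum_\alpha p_\alpha\,e(\mathcal F^ky_\alpha)=\bar e,\qquad 0\le k\le T. \tag{21}
$$

**The network.** Take layers $\lambda=1,\dots,T$, each containing one agent $(\lambda,\alpha)$ for every $\alpha$. Agents in layer $1$ listen to the exosystem with weight one. Every other agent listens to the agents of the preceding layer with weights $p_\alpha$. The measurement delays are zero, the message delays are $T+1$, and the message histories are zero. Then $\hat\zeta_i=\xi_i$ up to time $T$.

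Let $x^*(k+1)=Ax^*(k)+B\bar u$ with $x^*(0)=0$. If the exosystem followed $x^*$, then
$$
x_{\lambda,\alpha}(k)=x^*(k)+(\lambda-1)\bar e+e(\mathcal F^ky_\alpha),\qquad0\le k\le T, \tag{22}
$$
would be a solution, with protocol states given by $\mathcal F^ky_\alpha$. Indeed, by (21) the weighted average of layer $\lambda$ is $x^*+\lambda\bar e$. So the local disagreements are $e(\mathcal F^ky_\alpha)$, and (1) holds because $A\bar e=\bar e$.

Now keep these initial data, but let the exosystem stay at zero. Since $P_1\bar e=0$ and $\Omega$ is compact, $R$ is bounded independently of $T$. By induction on $\lambda$, layer $\lambda$ still follows (22) for $k\le\lambda$. Writing $\bar x_\lambda$ for the weighted average of layer $\lambda$, we obtain
$$
\sum_{\lambda=1}^T\sum_\alpha p_\alpha e_{\lambda,\alpha}(T)=\bar x_T(T)=x^*(T)+T\bar e .
$$
Moreover,
$$
l_2x^*(T)=T\,l_2B\bar u+\binom T2l_1B\bar u .
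$$
Thus $|\bar x_T(T)|\ge cT^2$ for some $c>0$ and all large $T$. Some local disagreement is then at least $cT$, which proves (a).

**Linear protocols.** If the protocol is linear, the trajectory of each agent on $[0,T]$ is an affine function of the averaged trajectory of the preceding layer. Expanding layer by layer expresses $\bar x_T(T)$ as a convex combination of the final states of the paths
$$
0\to(1,\alpha_1)\to\dots\to(T,\alpha_T),
$$
each run with the same initial states and delays. One of these final states has norm at least $cT^2$. On that path some local disagreement is at least $cT$. Its initial disagreements are $e(y_{\alpha_1})$ and $\bar e+e(y_{\alpha_\lambda})-e(y_{\alpha_{\lambda-1}})$, so its size $R$ is bounded independently of $T$. This proves (b). ∎

**Remark 3.** The proof uses two features of Problem 1. The initial protocol states and counters are arbitrary, and messages may be delayed much longer than measurements, as in [1]. It therefore does not conflict with the delay-free bounds of [10].

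## IV. Example

Let each agent be a chain of $r$ discrete-time integrators, with the input at one end and the output at the other. For these agents, the solvability of Problem 1 is as follows.

| Agent | Paths | $\mathbb G_\Delta$, $\Delta<\infty$ | $\mathbb G_\infty$ |
|---|---|---|---|
| $r=1$ | linear protocol | linear protocol | linear protocol |
| $r=2$ | nonlinear protocols only | nonlinear protocols only | unsolvable |
| $r\ge3$ | unsolvable | unsolvable | unsolvable |

*Case I: $r=1$.* Take $u_i=-\zeta_i$. Without disturbances,
$$
e_i(k+1)=d_{ii}e_i(k)-\sum_{j\ne i}d_{ij}\big(x_j(k+1-\kappa_{ij})-x_j(k-\kappa_{ij})\big).
$$
Each increment in the sum either equals $-e_j(k-\kappa_{ij})$ or is bounded by $R$. Hence $\|e_i\|\le R$. The numbers $\psi_i=\limsup_k|e_i(k)|$ satisfy $\psi\le D\psi$, so they vanish.

*Case II: $r=2$.* The entries follow from Theorems 1 and 3. Here $P_1x_i$ is the velocity. Suppose the reference maneuvers with bounded velocity and acceleration, and the followers are free of disturbances and noise. Then (10) bounds all local disagreements, velocities and inputs by $KR$, on every graph in $\mathbb G_\Delta$ and for all delays.

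*Case III: $r\ge3$.* The entries follow from Theorem 2. On a path of $N$ agents, the best worst-case amplification of the initial data has order $N^{r-2}$, and Protocol 1 attains it.
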